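# Which Adjacency Eigenvalues of a Random Geometric Graph Does the Grid Predict?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare, rank by rank, the adjacency eigenvalues of a random geometric graph (RGG) on the torus $\mathbb T^d$ with those of the deterministic geometric graph (DGG) whose $n$ nodes form a grid. The dimension is fixed, the $\ell_p$-radius is at most $1/4$, and the average degree $a_n$ tends to infinity. For $d\ge2$ and $1<p<\infty$, the ratio of the $k$-th largest eigenvalues, and that of the $k$-th smallest, tend to one in probability, uniformly in the range $1\ll\log(n/k)\ll a_n$. For $p=2$ and ranks up to a small multiple of $n$, both ends of this range are sharp. In that case the Lévy distance between the two spectra does not tend to zero, contrary to a theorem of Hamidouche, Cottatellucci and Avrachenkov. For $p=\infty$, $d\ge2$, vanishing radius and $\log(n/k)\ll a_n$, we compute the limiting ratio at rank $k=na_n^{-\theta}$, $\theta>0$. It equals one exactly when $\theta\ge1-1/d$.

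## I. Introduction

Random geometric graphs model networks whose links are decided by proximity [1], [2]. Their spectra have no closed form, whereas the spectrum of a geometric graph on a grid is a discrete Fourier transform. It is therefore useful to know when the second can stand in for the first.

We place $n$ independent uniform nodes $\mathcal X_n=\{x_1,\dots,x_n\}$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and join two of them when their $\ell_p$-distance is at most $r_n$. If $B$ is the unit $\ell_p$-ball, the average degree is asymptotic to $a_n=|B|nr_n^d$. It is constant in the thermodynamic regime, at least of order $\log n$ in the connectivity regime, and of order $n$ in the dense regime.

In the thermodynamic regime, the spectral measure has a limit [4] and Gaussian fluctuations [5]. In the dense regime, eigenvalues of fixed rank converge, after normalization, to those of an integral operator [4], [6], [7]. Relative bounds for individual eigenvalues are known for positive kernels [8]–[10] and for trace-class kernels [11]. The indicator of a ball is neither.

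The comparison with a grid goes back to Rai [12], who treated the random walk matrix. For the unnormalized adjacency matrix, Theorem 1 of [3] asserts that the Lévy distance between the two spectral distributions tends to zero if $d\ge2$ and $a_n=\Omega(\log^2n)$, with a stronger degree condition for $d=1$. On this basis, [3] proposes the grid eigenvalues as approximations of the random ones. However, the proof bounds the cube of the distance by a quantity that is at least the grid degree, which diverges. We show that the assertion is false for $p=2$ and every $d\ge2$, so it cannot be strengthened as it stands.

We replace it by a comparison of individual eigenvalues. For $d\ge2$, $1<p<\infty$ and $a_n\gg\log n$, the grid predicts the $o(n)$ largest and the $o(n)$ smallest eigenvalues simultaneously, with relative error tending to zero. For slower degree growth, the same holds at the ranks with $\log(n/k)\ll a_n$. We also find the leading error: sampling moves the eigenvalue of rank $k$ outward by a relative amount $\gamma_dk/n$, where
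$$\gamma_d=\frac{2\pi d}{d+1}\cot\frac{\pi}{d+1}.\tag{1}$$
We then prove that the range is sharp for $p=2$, and we find a different threshold for $p=\infty$.

Several ideas are borrowed. Truncating the kernel and applying Ostrowski's theorem follows [6], [8], [11]. The self-consistent equation behind (1) is of Marchenko–Pastur type, and such equations appear without rigorous proof for Euclidean random matrices in [13], [14]. Controlling its error by fourth powers of resolvent entries is the strategy of [15] for the Anderson model, and the descent in the spectral parameter follows [16]. The failure at small ranks is a Lifshitz-type effect, combined with weak binding for symbols that are extremal on a sphere [17].

Section II states the results, Section III evaluates the constants, and Section IV concludes. The proofs are in the appendices.

## II. Spectral Analysis of RGGs

Let $n=N^d$ and $\mathcal D_n=(N^{-1}\mathbb Z/\mathbb Z)^d$. The DGG has node set $\mathcal D_n$ and the same connection rule as the RGG. We write $r=r_n$, $a=a_n$, $R=Nr$, and assume throughout that $r\le1/4$ and $R\ge1$. The adjacency matrices are $\mathbf A(\mathcal X_n)$ and $\mathbf A(\mathcal D_n)$, with empirical spectral distributions $v_n$ and $v_n'$.

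Let $e(x)=e^{2\pi ix}$, let $f$ be the indicator of $rB$ on $\mathbb T^d$, and let $F(y)=\int_Be(-x\cdot y)\,dx$. Put
$$\kappa(m)=n\hat f(m)=R^dF(rm),\qquad m\in\mathbb Z^d.$$
We denote by $\mu_k^\pm$ and $\lambda_k^\pm$ the $k$-th largest eigenvalues of $\pm\mathbf A(\mathcal X_n)$ and $\pm\mathbf A(\mathcal D_n)$, and by $\kappa_k^\pm$ the $k$-th largest of the numbers $\max(\pm\kappa(m),0)$. **A statement written without the sign holds for both signs.** For $t>0$, let $\mathcal N(t)$, $\mathcal N'(t)$ and $\mathcal N_0(t)$ count the $\mu_k$, $\lambda_k$ and $\kappa_k$ that exceed $t$. Finally, set
$$\omega_k=\frac{\log(n/k)}{a}.$$
Small constants $c>0$ and large constants $C$ depend only on $d$ and $p$, and may change between occurrences.

The first lemma is an absolute bound, valid for every $\ell_p$-metric.

**Lemma 1.** *Let $d\ge1$ and $p\in[1,\infty]$. With probability at least $1-Cn^{-c}$, every $k\le n/4$ with $\omega_k\le c$ satisfies*
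$$|\mu_k-\kappa_k|+|\lambda_k-\kappa_k|\le Ca\,\omega_k^c.$$

*Proof.* See Appendix A.

Most eigenvalues are much smaller than $a$, and for them we need the oscillation of $F$. In Lemmas 2–5, $d\ge2$ and $1<p<\infty$. Put $q=p/(p-1)$, $\beta=(d+1)/2$, $\alpha=d/\beta\in(1,2)$, and
$$\phi(\zeta)=\frac{(q-1)^{(d-1)/2}}{\pi\|\zeta\|_q^{\beta}}\prod_{i=1}^d\Big(\frac{|\zeta_i|}{\|\zeta\|_q}\Big)^{(q-2)/2}.\tag{2}$$
This function is homogeneous of degree $-\beta$ and square integrable on the unit sphere. Let $\Theta$ be uniform on $[0,2\pi]$ and let $c_B=\int\mathbb P\{\phi(\zeta)\cos\Theta>1\}\,d\zeta$. To a level $t>0$ we attach
$$\rho=(R^d/t)^{1/\beta},\qquad J=\rho/r,\qquad \epsilon=\frac{c_BJ^d}{n}=c_B\Big(\frac{R^{(d-1)/2}}{t}\Big)^{\alpha}.\tag{3}$$
Here $J$ is the frequency at which $\kappa(m)$ has size $t$, and $\epsilon$ is the predicted fraction of eigenvalues above $t$.

For $L\ge2$, let $U=\{\zeta:L^{-d}\le|\zeta_i|\le L\text{ for all }i\}$, and define
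$$\phi_m=(\phi\mathbf 1_U)(m/J),\qquad b_m=\pm\phi_m\cos(2\pi r\|m\|_q-\pi\beta/2).$$
For $\Psi\in C^3(\mathbb R;\mathbb C)$ with $\Psi(0)=0$, write $\bar\Psi(y)=\mathbb E\Psi(y\cos\Theta)$ and $\|\Psi\|=\max_{1\le j\le3}\sup|\Psi^{(j)}|$.

**Lemma 2.** *There is $C_0$ such that (i)–(iii) hold when $\rho\ge L^{C_0}$.*

*(i) There is a symmetric set $\mathcal B\subset\mathbb Z^d$, on which $b_m=0$, such that*
$$|\mathcal B|+\sum_{m\notin\mathcal B}|\pm\kappa(m)/t-b_m|^2\le CJ^d/L.$$

*(ii) $\sup_x\big|\sum_m(\Psi(b_m)-\bar\Psi(\phi_m))e(m\cdot x)\big|\le\|\Psi\|J^dL^C\rho^{-1/2}$.*

*(iii) $\big|\frac1n\sum_m\Psi(b_m)-\epsilon\int_0^\infty(\Psi(y)+\Psi(-y))\alpha y^{-1-\alpha}dy\big|\le C\epsilon\|\Psi\|L^{-c}$.*

*(iv) For every $t>0$, $\#\{m:|\kappa(m)|>t\}\le CJ^d$. If $\rho\ge1$, then $\mathcal N_0(t)=n\epsilon(1+O(\rho^{-c}))$.*

*Proof.* See Appendix B.

To first order, both graphs follow this count.

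**Lemma 3.** *If $\rho\ge1$ and $\epsilon\le c$, then*
$$\Big|\frac{\mathcal N'(t)}{n\epsilon}-1\Big|\le C(\rho^{-c}+\epsilon^c),\qquad \mathbb E\Big(\Big|\frac{\mathcal N(t)}{n\epsilon}-1\Big|-C\rho^{-c}\Big)_+\le C\epsilon^c.$$

*Proof.* See Appendix C.

To second order, the RGG has a correction that the Euclidean DGG lacks.

**Lemma 4.** *There is $C_1$ such that, if $\epsilon\le c$ and $\rho\ge\epsilon^{-C_1}$, then*
$$\mathbb E\mathcal N(t)=n\epsilon\big(1+\alpha\gamma_d\epsilon+O(\epsilon^{9/8})\big).$$

*Proof.* See Appendix D.

**Lemma 5.** *Let $p=2$, and let $a\to\infty$ with $\epsilon\le c$ fixed. Then*
$$\limsup|\mathcal N'(t)/(n\epsilon)-1|\le C\epsilon^{1+1/d}.$$

*Proof.* See Appendix E.

These estimates give the main theorem.

**Theorem 1.** *Let $d\ge2$ and $1<p<\infty$. With probability at least $1-Cn^{-c}$, every $k\le cn$ with $\omega_k\le c$ satisfies*
$$\Big|\frac{\mu_k}{\lambda_k}-1\Big|\le C\Big(\Big(\frac kn\Big)^c+\omega_k^c\Big),\tag{4}$$
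$$\Big|\frac{\mu_k}{\kappa_k}-1-\gamma_d\frac kn\Big|\le C\Big(\Big(\frac kn\Big)^{9/8}+\omega_k^c\Big).\tag{5}$$
*In particular, if $a_n/\log n\to\infty$ and $K_n=o(n)$, then $\max_{k\le K_n}|\mu_k/\lambda_k-1|\to0$ in probability.*

For the Euclidean distance, neither restriction on $k$ can be relaxed.

**Theorem 2.** *Let $d\ge2$, $p=2$, $a_n\to\infty$ and $k=k_n\le cn$.*

*(a) Both ratios $\mu_k^+/\lambda_k^+$ and $\mu_k^-/\lambda_k^-$ tend to one in probability if and only if $k/n\to0$ and $\log(n/k)/a_n\to0$.*

*(b) If $k/n\to x>0$, then $|\mu_k/\lambda_k-1-\gamma_dx|\le Cx^{1+c}$ with probability tending to one.*

*(c) With probability tending to one, the Lévy distance between $v_n$ and $v_n'$ is at least $c$.*

*Proof of Theorems 1 and 2.* See Appendix F.

We turn to the $\ell_\infty$-metric. Here the DGG has the explicit eigenvalues [3]
$$\prod_{i=1}^d\frac{\sin(\pi m_i(2\lfloor R\rfloor+1)/N)}{\sin(\pi m_i/N)}-1,\qquad m\in(\mathbb Z/N\mathbb Z)^d.\tag{6}$$
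For $d\ge2$ and $s>0$, let $\Pi(s)$ be the fraction of the simplex $\{u\in[0,\infty)^d:\sum u_i=s\}$ that lies in $[0,1]^d$:
$$\Pi(s)=\sum_{0\le j<s}(-1)^j\binom dj(1-j/s)^{d-1}.$$
Put $\Pi(s)=1$ for $s\le0$. Then $\Pi=1$ for $s\le1$, and $0<\Pi<1$ on $(1,d)$.

**Theorem 3.** *Let $p=\infty$, $a_n\to\infty$, $r_n\to0$, $k/n\to0$ and $\log(n/k)/a_n\to0$. If $d=1$, then $\mu_k/\lambda_k\to1$ in probability. If $d\ge2$ and $\log(n/k)/\log a_n\to\theta\in(0,\infty]$, then*
$$\frac{\mu_k}{\lambda_k}\to\frac1{\Pi(d(1-\theta))}\quad\text{in probability}.\tag{7}$$
*This limit equals one if and only if $\theta\ge1-1/d$.*

*Proof.* See Appendix G.

## III. Numerical Values

The table evaluates (1) and (7). No simulation is involved.

| $d$ | $\gamma_d$ | Limit (7), $\theta=1/2$ | Limit (7), $\theta=1/4$ |
|---|---|---|---|
| 2 | 2.418 | 1 | 3 |
| 3 | 4.712 | 3/2 | 9 |
| 4 | 6.918 | 2 | 27 |

Under the $\ell_\infty$-metric, formula (6) can thus be wrong by a large factor at ranks that are still $o(n)$.

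## IV. Conclusion

For $d\ge2$ and $1<p<\infty$, the grid predicts the $k$-th adjacency eigenvalue from either end of the spectrum whenever $1\ll\log(n/k)\ll a_n$. For $p=2$ this range is exact among the ranks $k\le cn$, and the two spectral distributions stay apart in Lévy distance. For $p=\infty$, under the assumptions of Theorem 3, the prediction stops at rank $na_n^{-(1-1/d)+o(1)}$. We have not proved sharpness for the other values of $p$. For $p=1$ and $d\ge2$ we have only Lemma 1.

## Appendix A. Proof of Lemma 1

We write the proofs for the plus sign unless stated otherwise. For the minus sign, replace $f$ by $-f$.

Two standard facts are used throughout. Adding a symmetric matrix with at most $j$ eigenvalues of modulus above $\delta$ shifts a counting function by at most $\delta$ in its argument and $j$ in its value. Also, moving one node is a perturbation of rank at most two. By McDiarmid's inequality, each eigenvalue count below therefore deviates from its mean by more than $y$ with probability at most $2e^{-cy^2/n}$.

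*Smoothing.* Let $f_M=\mathbb Ef(\cdot-Y)$, where the density of $Y$ is the product Fejér kernel with frequencies $\|m\|_\infty<M$. Then $|f_M|\le1$ and $\mathbb E|Y|^{1/2}\le CM^{-1/2}$. The set where $f\ne f(\cdot-y)$ has measure at most $Cr^{d-1}\min(r,|y|+1/N)$, both for Lebesgue measure and for the uniform measure on $\mathcal D_n$. For either measure and $M\le N/2$, Minkowski's inequality gives
$$\|f-f_M\|_2^2\le Cr^{d-1}/M,\qquad n\|f-f_M\|_1\le Ca(rM)^{-1/2}.\tag{A1}$$

The eigenvalues of the grid matrix with kernel $f_M$ are the numbers $n\hat f_M(m)$, $\|m\|_\infty<M$, together with zeros. This matrix is within $1+n\|f-f_M\|_1$ of $\mathbf A(\mathcal D_n)$ in operator norm, and $|n\hat f_M(m)-\kappa(m)|\le n\|f-f_M\|_1$. Taking $M=\lfloor N/4\rfloor$ yields
$$|\lambda_k-\kappa_k|\le CaR^{-1/2},\qquad k\le n/2.\tag{A2}$$
This is enough for the grid, since $\omega_k\ge1/a$.

*Sampling.* Let $g$ be a real even trigonometric polynomial with $K$ frequencies. Put $\Phi=n^{-1/2}(e(-m\cdot x_j))_{m,j}$, $D=\operatorname{diag}(n\hat g(m))$ and $S=\Phi\Phi^*$. Then
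$$\mathbf A(\mathcal X_n)=\Phi^*D\Phi-g(0)I+\Delta,\qquad \Delta_{ij}=(f-g)(x_i-x_j)\mathbf 1_{i\ne j}.\tag{A3}$$
The nonzero eigenvalues of $\Phi^*D\Phi$ are those of $S^{1/2}DS^{1/2}$. Let $X_1$ count the eigenvalues of $S$ outside $[1-\tau,1+\tau]$. Replacing them by $1$ changes $S^{1/2}DS^{1/2}$ by rank at most $2X_1$. By Ostrowski's theorem, the ordered eigenvalues of the resulting matrix are those of $D$ multiplied by factors in $[1-\tau,1+\tau]$.

For an integer $1\le u\le ca$, take $\tau=(u/a)^{1/(2d+2)}$ and $g=f_M$ with $M=\lceil\tau^{-2}/r\rceil$. Then $K/n\le C\tau^2/u\le1/2$. The matrix $S$ has mean $I$ and is a sum of independent positive matrices of norm $K/n$. Hence $\mathbb E\operatorname{tr}e^{s(S-I)}\le Ke^{s^2K/n}$ for $|s|\le n/K$ [18, Lemmas 3.4 and 5.8]. The choice $s=\pm\tau n/(2K)$ gives $\mathbb EX_1\le ne^{-cu}$.

By (A1) and Chernoff's bound, an absolute row sum of $\Delta$ exceeds $Ca\tau$ with probability at most $e^{-cu}$. Deleting those rows and columns shows that the number $X_2$ of eigenvalues of $\Delta$ of modulus above $Ca\tau$ has mean at most $2ne^{-cu}$.

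Thus $X=2X_1+X_2$ has mean at most $4ne^{-c'u}$ for some $c'>0$. Use McDiarmid's inequality when $c'u\le\log n$ and Markov's otherwise. With probability at least $1-Cn^{-3/4}$, we get $X\le Cne^{-c'u/4}$ for all $u$ at once.

Given $k$, choose $u=\lceil C(\log(n/k)+\log a)\rceil$ so that $X\le k^2/(na^2)<k$. Then $u/a\le C\omega_k^{1/2}$, and (A3) gives
$$\kappa_{k+X}-Ca\tau\le\mu_k\le\kappa_{k-X}+Ca\tau.$$

It remains to remove the shift in rank. We claim that $\kappa_j-\kappa_{j+l}\le Carl^{1/d}$. If the difference is positive, choose $y$ with $R^dF(y)=(\kappa_j+\kappa_{j+l})/2$. Since $F$ is Lipschitz, every $m$ with $|rm-y|<(\kappa_j-\kappa_{j+l})/(Ca)$ has $\kappa(m)$ strictly between the two values. There are fewer than $l$ such $m$, which proves the claim. As $rX^{1/d}\le Ca^{-1/d}$, the lemma follows. ∎

## Appendix B. Proof of Lemma 2

(i) Average Parseval's identity for $g(\cdot+y\mathbf e_j)-g$ over $y\in[0,1/M]$. For any $g\in L^2(\mathbb T^d)$ this gives
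$$\sum_{\|m\|_\infty\ge M}|\hat g(m)|^2\le\sum_{j=1}^d\sup_{0\le y\le1/M}\|g(\cdot+y\mathbf e_j)-g\|_2^2.\tag{B1}$$
Since $n^2/t^2=J^{d+1}r^{1-d}$, the choice $g=f$ yields
$$\sum_{\|m\|_\infty\ge M}\kappa(m)^2/t^2\le CJ^{d+1}/M.\tag{B2}$$
This handles $\|m\|_\infty>LJ$. Let $\mathcal B=\{m:\|m\|_\infty\le LJ,\ m/J\notin U\}$, which has at most $CJ^d/L$ elements.

For $\zeta\in U$, the point of $\partial B$ with outer normal $\zeta$ has $|x_i|=(|\zeta_i|/\|\zeta\|_q)^{q-1}$. Choose $\sigma=L^{-C}\le L^{-d-1}$ so that all these coordinates exceed $3\sigma$. Let $\psi$ be a smooth even product cutoff at scale $\sigma$, equal to $1$ when all $|x_i|\ge2\sigma$ and to $0$ when some $|x_i|\le\sigma$.

Applying the divergence theorem $d+2$ times reduces $\widehat{\psi\mathbf 1_B}(\rho\zeta)$ to boundary integrals, with error $O(L^C\rho^{-d-2})$. On the support of $\psi$ the boundary is smooth. Its derivatives of any fixed order and its inverse principal curvatures are bounded by powers of $L$, and the inverse Gauss map is Hölder continuous. After cutting the boundary into patches of diameter $L^{-C}$ and rescaling, stationary phase [19, Theorems 7.7.1 and 7.7.5] therefore applies with constants that are powers of $L$.

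There are two stationary points, and $\psi=1$ near them. Computing the Hessian of $\|\cdot\|_q$ shows that their Gauss curvature $\mathcal K$ satisfies $\pi^{-1}\mathcal K^{-1/2}|\zeta|^{-\beta}=\phi(\zeta)$. Hence
$$\rho^\beta\widehat{\psi\mathbf 1_B}(\rho\zeta)=\phi(\zeta)\cos(2\pi\rho\|\zeta\|_q-\pi\beta/2)+O(L^C/\rho),\qquad\zeta\in U.$$

Since $\kappa(m)/t=\rho^\beta F(\rho m/J)$, only $g=((1-\psi)\mathbf 1_B)(\cdot/r)$ remains. The part of $\partial B$ where some $|x_i|\le3\sigma$ has area $O(\sigma)$, so
$$\|g(\cdot+ry\mathbf e_j)-g\|_2^2\le Cr^d(\sigma y+y^2/\sigma),\qquad0\le y\le\sigma.$$
By (B1) with $M=JL^{-d}$, its contribution to the sum in (i) is at most $CJ^d(\sigma L^d+L^{2d}/(\sigma\rho))\le CJ^d/L$.

(ii) Expand $\Psi(y\cos\vartheta)=\sum_j\Psi_j(y)e^{ij\vartheta}$. Then $\Psi_0=\bar\Psi$, and $|\Psi_j|+|\Psi_j'|\le\|\Psi\|L^Cj^{-2}$ on $\phi(U)$ for $j\ne0$.

We use van der Corput's test [20, Theorem 2.2]: if $\delta\le|\varphi''|\le A\delta$ on an interval $I$, then
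$$\Big|\sum_{l\in I\cap\mathbb Z}e(\varphi(l))\Big|\le C\big(A(|I|+1)\delta^{1/2}+\delta^{-1/2}\big).$$
Because $d\ge2$, we have $L^{-C}\le\partial_1^2\|\zeta\|_q\le L^C$ on $U$. The second derivative of $jr\|m\|_q+m\cdot x$ in $m_1$ thus has modulus $|j|r/J$, up to factors $L^{\pm C}$. Its exponential sums over intervals in $JU$ are at most $L^CJ|j|^{1/2}\rho^{-1/2}$. Sum by parts in $m_1$, and then sum over the other coordinates and over $j\ne0$.

(iii) Use (ii) at $x=0$. The Riemann sum $J^{-d}\sum\bar\Psi(\phi_m)$ differs from $\int_U\bar\Psi(\phi)$ by at most $\|\Psi\|L^C/J$. Moreover $|\bar\Psi(y)|\le\|\Psi\|\min(y,y^2)$, and $\int_{\|\zeta\|_\infty>L}\phi^2\le C/L$. The rest of $U^c$ has volume at most $C/L$. Since $|\{\phi>y\}|=Cy^{-\alpha}$, the integral of $\phi$ over it is at most $CL^{1/\alpha-1}$. Finally, homogeneity gives $\int\mathbb P\{\phi\cos\Theta>y\}\,d\zeta=c_By^{-\alpha}$, which identifies $\int_{\mathbb R^d}\bar\Psi(\phi)$.

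(iv) The count vanishes for $t\ge a$. For $t<a$ we have $J\ge c$, and (B2) with $M=J$ gives the upper bound.

For the asymptotics we may assume that $\rho$ is large. Take $L=\rho^{1/C_0}$ and let $\tau$ be a small power of $1/L$. By (i), $|\kappa(m)/t-b_m|\le\tau$ for all but $CJ^d/(L\tau^2)$ indices. Now apply (iii) to upper and lower smoothings of $\mathbf 1_{(1,\infty)}$ at scale $\tau$, for which $\|\Psi\|\le C\tau^{-3}$. ∎

## Appendix C. Proof of Lemma 3

In (A3), $\mathbb E\|S-I\|_{\rm HS}^2\le K^2/n$ and $\mathbb E\|\Delta\|_{\rm HS}^2\le n^2\|f-g\|_2^2$. Let $\mathcal N_g(t)=\#\{m:n\hat g(m)>t\}$. For any $d$ and $p$, if $\tau<1/4$ and $|g(0)|\le\tau t$, the sampling argument gives
$$\mathcal N_g((1+4\tau)t)-X\le\mathcal N(t)\le\mathcal N_g((1-4\tau)t)+X,\tag{C1}$$
where $X\ge0$ and
$$\mathbb EX\le\tau^{-2}\big(2K^2/n+n^2\|f-g\|_2^2/t^2\big).$$

Take $\tau=\epsilon^{1/(6d+3)}$ and $g=f_M$ with $M=\lceil\tau^{-3}J\rceil\le N/2$. By (3), $|g(0)|\le1\le\tau t$. Both terms in the last bracket are at most $C\tau^3J^d$, the second by (A1). So $\mathbb EX\le C\tau J^d$.

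The first bound in (A1), for the two measures, also compares $\mathcal N_g$ with $\mathcal N_0$ and with $\mathcal N'$. The errors are again $O(\tau t)$ in the argument and $O(\tau J^d)$ in the value. Lemma 2(iv) completes the proof. ∎

## Appendix D. Proof of Lemma 4

Let $L=\epsilon^{-D}$ for a large constant $D$, and choose $C_1$ after $D$. Since $n\ge\rho\ge\epsilon^{-C_1}$, each of the finitely many terms of the form $L^C\rho^{-1/2}$ or $L^Cn^{-1/2}$ below is smaller than any prescribed power of $1/L$. We call such terms negligible.

For a sequence $u$ on $\mathbb Z^d$, put $\check u(x)=\frac1n\sum u_me(m\cdot x)$ and $\|u\|^2=\frac1n\sum|u_m|^2=n\int|\check u|^2$.

**Step 1: Replacing the kernel.** Let $h=\check b$ and $H=(h(x_i-x_j)\mathbf 1_{i\ne j})$. By Lemma 2(i), $\mathbf A(\mathcal X_n)/t-H$ is the sum of three matrices:

- one of rank at most $Cn\epsilon/L$;
- one with expected squared Hilbert–Schmidt norm at most $Cn\epsilon/L$;
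- a multiple of $I$, of norm at most $\frac1n\sum_{\mathcal B}|\kappa(m)|/t\le C\epsilon L^{1/\alpha-1}$.

The last bound uses Lemma 2(iv) at all levels. It therefore suffices to show that, for $E=1\pm\epsilon^2$, the expected fraction of eigenvalues of $H$ above $E$ is
$$\epsilon+\alpha\gamma_d\epsilon^2+O(\epsilon^{17/8}).\tag{D1}$$

**Step 2: Deterministic estimates.** We have $\|b\|\le L^C$, and $\sup|h|$ is negligible by Lemma 2(ii). In particular $|h|\le\epsilon$ and $n\int h^4\le\epsilon^4$.

For $|w|\ge1/4$ and $\operatorname{Im}w\ge\epsilon^2|w|$, let $s_m=b_m/(w-b_m)$ and $\Sigma(w)=\frac1n\sum b_ms_m$. With $\varsigma=\gamma_d-i\pi\alpha$,
$$\int_0^\infty\frac{2wy^2}{w^2-y^2}\,\alpha y^{-1-\alpha}dy=\varsigma w^{1-\alpha}.$$
This is a beta integral for imaginary $w$, and it extends by analyticity. The function $\Psi(y)=y^2/(w-y)$ has $\|\Psi\|\le C\epsilon^{-8}$, so Lemma 2(iii) gives
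$$\Sigma(w)=\epsilon\varsigma w^{1-\alpha}+O(\epsilon^3),\qquad\|s\|^2=-\frac{\operatorname{Im}\Sigma(w)}{\operatorname{Im}w}\le\frac{C\epsilon}{\operatorname{Im}w}.\tag{D2}$$

If also $|w|\le4$, then
$$n\int|\check s|^4\le C\epsilon^3.\tag{D3}$$
To see this, take $\Psi(y)=y/(w-y)$ and $\bar s_m=\bar\Psi(\phi_m)$. By Lemma 2(ii), $(s-\bar s)^\vee$ has negligible supremum. As $\|s-\bar s\|\le L^C$, this part can be dropped. Next, $\bar\Psi(y)=(1-y^2/w^2)^{-1/2}-1$ is $O(y^2)$ near zero, and is at most $C(1+|y-|w||^{-1/2})$ in modulus. Thus $\int|\bar\Psi(\phi)|^{4/3}\le C$, and a Riemann sum gives $\frac1n\sum|\bar s_m|^{4/3}\le C\epsilon$. By the Hausdorff–Young inequality, $n\int|\bar s^\vee|^4\le(\frac1n\sum|\bar s_m|^{4/3})^3$, which proves (D3).

**Step 3: Fluctuations of the resolvent.** Let $\eta_1=\epsilon^{9/8}$, and choose $\eta_2=L^C$ with $\|b\|^2+1\le\epsilon^3\eta_2$. Let $z=E+i\eta$ with $\eta_1\le\eta\le\eta_2$.

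Write $X\prec x$ if $\|X\|_{L^j}\le C_{j,\tau}\epsilon^{-\tau}x$ for all finite $j$ and all $\tau>0$, uniformly in the parameters. If $X\prec x\le L^C$ and $0\le Y\prec L^C$, then $\mathbb E|X|Y\prec x\mathbb EY+\epsilon^j$ for every fixed $j$. This follows by splitting on the event $|X|>\epsilon^{-\tau}x$. Given $x_1$, the entry $(H^2)_{11}$ is a sum of independent variables in $[0,1]$, so $(H^2)_{11}\prec\epsilon^3\eta_2$.

Let $G=(H-z)^{-1}$, and let $G^{(l)}$ be the resolvent with node $l$ removed. We use the identities
$$G_{ij}-G^{(l)}_{ij}=\frac{G_{il}G_{lj}}{G_{ll}},\qquad\frac{G_{12}}{G_{11}}=-\sum_{j\ge2}H_{1j}G^{(1)}_{j2}.\tag{D4}$$
If $X$ is a function of independent variables and $X^{(l)}$ does not depend on the $l$-th one, then
$$\|X-\mathbb EX\|_{L^j}\le C_j\Big\|\Big(\sum_l|X-X^{(l)}|^2\Big)^{1/2}\Big\|_{L^j},\qquad2\le j<\infty.\tag{D5}$$
Indeed, the martingale differences are $(\mathbb E_l-\mathbb E_{l-1})(X-X^{(l)})$. Apply Burkholder's inequality, and then Stein's inequality [21, Chapter IV], which says that $(Y_l)\mapsto(\mathbb E_lY_l)$ is bounded on $L^j(\ell^2)$ for any filtration.

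Define
$$P=H^2G=z^2G+z+H,\qquad Z_i=(H^2|G|)_{ii},$$
$$W_{ij}=|G_{ij}|^2\mathbf 1_{i\ne j},\qquad\sigma_i=\sum_jW_{ij}.$$
The spectral theorem gives $|P_{ij}|\le\sqrt{Z_iZ_j}$ and $|z|^2\sigma_i\le(H^2|G|^2)_{ii}\le Z_i/\eta$.

Let $Y_j\ge0$ be variables that are permuted along with the nodes. By Jensen's inequality, Cauchy–Schwarz and exchangeability,
$$\mathbb E\Big(\sum_jW_{1j}Y_j\Big)^l\le(\mathbb E\sigma_1^{2l-1})^{1/2}(\mathbb E\sigma_1Y_1^{2l})^{1/2}.$$
Consequently,
$$\sigma_1\prec x\ \text{ and }\ Y_1\prec y\quad\text{imply}\quad\sum_jW_{1j}Y_j\prec xy.\tag{D6}$$

In the rest of this step and in Step 4, assume that $Z_1\prec\Lambda$ for some $\Lambda\in[\epsilon,\epsilon^{3/4}]$, and put $\theta=\Lambda/\eta$. When $Z_1\le1/4$ we have $|zG_{11}|\ge1/2$. The complementary event has probability smaller than any power of $\epsilon$, and on it Schur's formula gives $|1/G_{11}|\le|z|+(H^2)_{11}/\eta$. Hence $1/G_{11}\prec|z|$.

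Also $\sigma_1\prec\theta/|z|^2$ and $|z|^4W_{ij}\le2\epsilon^2+2Z_iZ_j$. By translation invariance, $\mathbb E[G_{11}\mid x_1]$ is constant. So (D4)–(D6) give
$$P_{11}-\mathbb EP_{11}=z^2(G_{11}-\mathbb EG_{11})\prec\Lambda\sqrt\theta.\tag{D7}$$

**Step 4: The self-consistent equation.** Let $g=\mathbb EG^{(1)}_{22}$ and $w=-1/g$. By interlacing, $g-\mathbb EG_{11}$ is negligible. Since $g$ is the Stieltjes transform of a probability measure, $\operatorname{Im}w\ge\eta$. Since $P_{11}\prec\Lambda$, the ratio $w/z$ is close to one. Thus Step 2 applies to $w$.

Define sequences $u,u',u''$ by
$$\check u(x)=\mathbb E[G_{12}\mid x_1-x_2=x],\qquad(u')^\vee(x)=\mathbb E[gG_{12}/G_{11}\mid x_1-x_2=x],$$
$$(u'')^\vee(x)=\tfrac{n-2}{n}\,\mathbb E[G^{(1)}_{32}\mid x_3-x_2=x],$$
and put $v=u''-u'$. The second identity in (D4) gives $wu'_m=b_m(g+u''_m)$, that is,
$$u'_m=s_m(g+v_m).\tag{D8}$$
The $(2,2)$ entry of $(H^{(1)}-z)G^{(1)}=I$ gives $1+zg=\frac1n\sum b_mu''_m$. Here $b_mu''_m=gb_ms_m+ws_mv_m$. Multiplying by $-w$, we obtain the exact equation
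$$z=w+\Sigma(w)+\mathcal E,\qquad\mathcal E=-\frac{w^2}n\sum_ms_mv_m.\tag{D9}$$

Let $V=|z|^4\mathbb E|G_{11}-g|^2+\epsilon^{10}$. By Jensen's inequality,
$$\|u-u'\|^2\le2\,\mathbb E\big[\sigma_1|G_{11}|^{-2}|G_{11}-g|^2\big]\prec\theta V/|z|^4.$$
By (D4) and exchangeability, $n(u-u'')^\vee$ is a conditional expectation of $2G_{32}+\sum_{l\ne2,3}G_{3l}G_{l2}/G_{ll}$. This variable is $\prec L^C$ by Cauchy–Schwarz and (D6), so $\|u-u''\|$ is negligible. With (D2) and (D7), we conclude that
$$|z|^2\|v\|\prec\sqrt{\theta V},\qquad\mathcal E\prec\sqrt{\epsilon\theta V/\eta},\qquad V\prec\theta\Lambda^2+\epsilon^{10}.\tag{D10}$$

**Step 5: Descent in $\eta$.** Fix $\tau\in(0,1/4)$. Suppose that $Z_1\prec\epsilon^{1-\tau}$ at some $\eta\ge\epsilon^{1-3\tau}$. Then $\theta\le\epsilon^{2\tau}$, and (D9) and (D10) give $w-z\prec\epsilon$. Up to a negligible term, $\mathbb EP_{11}=z(w-z)/w$. With (D7), this gives $P_{11}\prec\epsilon$ at that $\eta$.

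The function $Z_1(\eta)$ decreases and $\eta Z_1(\eta)$ increases. Moreover,
$$Z_1(\eta)\le C\sum_{j\ge0}\operatorname{Im}P_{11}(E+i2^j\eta),$$
because $|x-i\eta|^{-1}\le C\sum_j2^j\eta/(x^2+4^j\eta^2)$. The terms with $2^j\eta>\eta_2$ sum to at most $2(H^2)_{11}/\eta_2\prec\epsilon$, and there are $O(\log(1/\epsilon))$ others.

It follows that $Z_1(\eta)\prec\epsilon$ implies the same bound at $\max(\epsilon^\tau\eta,\epsilon^{1-3\tau})$. The bound holds at $\eta_2$, and $O(1/\tau)$ iterations bring it to $\epsilon^{1-3\tau}$. As $\tau$ is arbitrary, monotonicity shows that Steps 3 and 4 hold on all of $[\eta_1,\eta_2]$ with
$$\Lambda=\epsilon(1+\epsilon/\eta).$$

**Step 6: Fourth powers.** Let $\eta\le1$ and $Q=\mathbb E\sum_jW_{1j}^2$. By (D5) and exchangeability, $V\prec Q+\epsilon^{10}$.

First let $\eta\ge\eta_0:=\epsilon^{1-\tau}$, so that $\theta\le2\epsilon^\tau$. With all functions evaluated at $x_1-x_2$, (D8) gives
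$$G_{12}=(G_{12}-\check u)+(u-u')^\vee+(sv)^\vee+g\check s.$$
We bound $n\mathbb E|\cdot|^4$ for each term.

For the first, apply (D5) conditionally on $x_1,x_2$. Cauchy–Schwarz, exchangeability and (D6) bound the result by a constant times
$$\mathbb E\sum_l\Big(\sum_j\frac{W_{1j}W_{jl}}{|G_{jj}|^2}\Big)^2\le\mathbb E\Big[\Big(\sum_iW_{i1}^2\Big)|G_{11}|^{-4}\sum_lW_{1l}\sigma_l\Big]\prec\theta^2Q+\epsilon^{10}.$$
The second is at most $n\mathbb E[W_{12}^2|1-g/G_{11}|^4]\prec\epsilon^4Q+\epsilon^{10}$.

For the third, $\sup|(sv)^\vee|\le\|s\|\|v\|\prec\theta\sqrt V$ and $\|sv\|^2=\|u'-gs\|^2\prec\theta$. Its contribution is therefore $\prec\theta^3V$. The fourth is $O(\epsilon^3)$ by (D3). Altogether $Q\prec\epsilon^3+\epsilon^{2\tau}Q$, and hence $Q\prec\epsilon^3$.

To go below $\eta_0$, we use the following fact about real symmetric matrices:
$$-Y\preceq X\preceq Y\quad\text{implies}\quad\sum_{i,j}X_{ij}^4\le\sum_{i,j}Y_{ij}^4.$$
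Indeed, the Schur product theorem, applied to $Y+X$ and $Y-X$, shows that both $Y\circ Y\pm X\circ X$ are positive semidefinite. The trace of their product is then nonnegative.

For $\eta\le\eta_0$ and $z_0=E+i\eta_0$, take $X$ to be the real or the imaginary part of $P(z)-P(z_0)$, and take $Y=(\eta_0/\eta)\operatorname{Im}P(z_0)$. The hypothesis holds because $|x-z|\ge(\eta/\eta_0)|x-z_0|$ for real $x$. Since $P_{11}(z_0)\prec\epsilon$ and $n\int h^4\le\epsilon^4$, we obtain $Q\prec(\eta_0/\eta)^4\epsilon^3$.

As $\tau$ is arbitrary, $V\prec\epsilon^3(1+\epsilon/\eta)^4$ for $\eta\le1$. For $\eta\ge1$, (D10) already gives $V\prec\epsilon^3$. On the whole range, therefore,
$$\mathcal E\prec\frac{\epsilon^{5/2}}\eta\Big(1+\frac\epsilon\eta\Big)^{5/2}\le\frac{C\epsilon^{35/16}}\eta.\tag{D11}$$

**Step 7: Counting.** By (D11), $\mathcal E=O(\epsilon)$. Iterating (D9) twice, with (D2), gives
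$$g=-\frac1z-\epsilon\varsigma z^{-1-\alpha}-\alpha\epsilon^2\varsigma^2z^{-1-2\alpha}+O\Big(\frac{\epsilon^3+|\mathcal E|}{|z|^2}\Big).\tag{D12}$$
Let $\nu$ be the mean spectral measure of $H^{(1)}$. The function $\frac12+\frac1\pi(\arctan y+\frac y{1+y^2})$ differs from $\mathbf 1_{y>0}$ by at most $C/(1+y^2)$. Putting $y=(x-E)/\eta_1$ and integrating in $\nu$ gives
$$\nu(E,\infty)=\frac12+\frac1\pi\operatorname{Re}\Big[\eta_1g(E+i\eta_1)+\int_{\eta_1}^\infty g(E+i\eta)\,d\eta\Big]+O\big(\eta_1\operatorname{Im}g(E+i\eta_1)\big).$$
By (D12), the last term is $O(\epsilon^{17/8})$. By (D11), so is the total contribution of the error in (D12).

For $\eta>\eta_2$ we have $|g+1/z|\le\|b\|^2/\eta^3$, so using the explicit terms of (D12) there costs $O(\epsilon^3)$. For those terms, replacing the bracket by the integral over $(0,\infty)$ costs $O(\eta_1^2)$. Thus
$$\nu(E,\infty)=\frac1\pi\operatorname{Re}\Big[\frac{i\epsilon\varsigma}{\alpha E^\alpha}+\frac{i\epsilon^2\varsigma^2}{2E^{2\alpha}}\Big]+O(\epsilon^{17/8})=\epsilon+\alpha\gamma_d\epsilon^2+O(\epsilon^{17/8}).$$
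Interlacing now gives (D1). ∎

## Appendix E. Proof of Lemma 5

Here $\phi(\zeta)=\pi^{-1}|\zeta|^{-\beta}$. Let $\xi$ be uniform on $Q=[-\frac12,\frac12]^d$, and let $\Theta_l$, $l\in\mathbb Z^d$, be independent uniform angles. We first show that the spectral distribution of $\mathbf A(\mathcal D_n)/R^{(d-1)/2}$ converges to the law of
$$\mathcal W=\phi(\xi)\cos\Theta_0+Y(\xi),\qquad Y(\xi)=\sum_{l\ne0}\phi(\xi+l)\cos\Theta_l.$$

A centered ball of radius $s$ contains $|B|s^d+o(s^{d-1})$ lattice points [22]. Fix an integer $L$. For large $R$, it follows that $f\ne f(\cdot-y)$ at no more than $CR^{d-1}(N|y|+1/L)$ grid points. The proof of (A1) then gives $\sum_{x\in\mathcal D_n}|f-f_{LN}|^2(x)\le CR^{d-1}/L$. By the Hoffman–Wielandt inequality, we may work with $f_{LN}$ and let $L\to\infty$ afterwards.

At $\xi=m/N$, away from zero, Bessel asymptotics show that the normalized eigenvalue for this kernel is
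$$\sum_l\prod_i(1-|\xi_i+l_i|/L)_+\;\phi(\xi+l)\cos(2\pi R|\xi+l|-\pi\beta/2)+o(1).$$
Let $\varphi=\sum_lj_l|\xi+l|$ be a nontrivial finite integer combination. The function $\partial_1^2\varphi$ is analytic and unbounded on the connected set $\mathbb R^d\setminus\mathbb Z^d$, so it is nonzero almost everywhere. On a closed box where it does not vanish, van der Corput's test gives $\frac1n\sum e(R\varphi(m/N))=O(R^{-1/2})$. By Weyl's criterion, $\xi$ and the phases become independent and uniform. This proves the convergence.

It remains to show that $\mathbb P\{\mathcal W>s\}=c_Bs^{-\alpha}(1+O(s^{-2}))$ for large $s$. The summands of $Y$ are independent and symmetric, with square-summable bounds on their norms in the Sobolev space $H^{d+1}(Q)$. Hence $\Xi=\|Y\|_{C^1(Q)}$ has a finite fourth moment, and $\mathbb P\{\Xi>s/2\}=O(s^{-4})$.

Suppose that $\Xi\le s/2$. Then $\mathcal W>s$ requires $\cos\Theta_0>0$. Put $y_0=(\cos\Theta_0/(\pi s))^{1/\beta}$. On the ray $\xi=yu$, $|u|=1$, the event reads
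$$y<y_0(1-Y(yu)/s)^{-1/\beta}.$$
The right side lies within $Cy_0\Xi/s$ of $y_0$. For $y$ in that interval, it varies by $O(y_0\Xi^2/s^2)$. So the measure of the event with respect to $d(y^d)$ is
$$y_0^d\big(1+\alpha Y(y_0u)/s+O(\Xi^2/s^2)\big).$$
The linear term has mean zero by the symmetry $Y\mapsto-Y$, which proves the tail estimate. Take $s=(c_B/\epsilon)^{1/\alpha}$ and note that $2/\alpha=1+1/d$. ∎

## Appendix F. Proof of Theorems 1 and 2

**Theorem 1.** We claim that, with probability at least $1-Cn^{-c}$, all levels with $\rho\ge C$ and $\epsilon\le c$ satisfy
$$\mathcal N(t)=n\epsilon\big(1+\alpha\gamma_d\epsilon+O(\epsilon^{9/8}+\rho^{-c})\big).\tag{F1}$$
Since $\rho\le N$, relative errors $n^{-c}$ are admissible.

For $\epsilon\ge n^{-1/4}$, the mean has this form by Lemma 4 if $\rho\ge\epsilon^{-C_1}$, and by Lemma 3 otherwise. McDiarmid's inequality bounds the deviation by $n^{5/8}$ outside an event of probability $2e^{-cn^{1/4}}$. For $\epsilon<n^{-1/4}$, Lemma 3 and Markov's inequality give (F1) with failure probability $Cn^{-c'}$, for some $c'>0$. A union bound over a geometric net of ratio $1+n^{-c'/2}$, followed by monotonicity, proves the claim.

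Let $t_k$ be the level with $\epsilon=k/n$. Its parameter $\rho_k$ is of order $(ka/n)^{1/d}$. If $\rho_k\ge C$, inverting (F1), Lemma 2(iv) and Lemma 3 gives
$$\mu_k/t_k=1+\gamma_dk/n+O\big((k/n)^{9/8}+\rho_k^{-c}\big),\tag{F2}$$
$$\kappa_k/t_k=1+O(\rho_k^{-c}),\qquad\lambda_k/t_k=1+O\big((k/n)^c+\rho_k^{-c}\big).$$

Fix a small $\delta>0$. If $\rho_k\ge\omega_k^{-\delta}$, these estimates give (4) and (5). Otherwise $\kappa_k\ge ca\omega_k^{\delta\beta}$ by Lemma 2(iv), and $k/n\le C\omega_k^{1-\delta d}$. In that case Lemma 1 gives (4) and (5). ∎

**Theorem 2.** Part (b) follows from (F2) and the inversion of Lemma 5.

For (c), fix a small $\epsilon$, so that $t\to\infty$. By (F1) and Lemma 5, with probability tending to one,
$$\mathcal N(t+1)-\mathcal N'(t)\ge n\alpha\gamma_d\epsilon^2/2.$$
The Lévy distance is then at least $\alpha\gamma_d\epsilon^2/2$.

In (a), sufficiency is Theorem 1, and the necessity of $k/n\to0$ follows from (b). It remains to show that $\mu_k^-/\lambda_k^-$ does not tend to one along a subsequence with $\log(n/k)\ge\delta a$, where $\delta>0$ is fixed. On such a subsequence $r\to0$. Rescale space so that the radius is $1$ and the density of nodes is $R^d$.

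The maximum $M>0$ of $-F$ is attained on a sphere. By Lemma 3 and (A2),
$$0<\lambda_k^-\le(M+o(1))R^d.$$
Let $\psi_0$ be the Fourier transform of the uniform probability measure on that sphere. Then $-\mathbf 1_B*\psi_0=M\psi_0$ and $|\psi_0(x)|\le C(1+|x|)^{-(d-1)/2}$.

Let $\psi=\psi_0\,\chi(\cdot/\ell)$, where $\chi$ is a smooth cutoff equal to $1$ near the origin. Put $\mathcal A=-\iint_{|x-y|\le1}\psi(x)\psi(y)$. The eigenfunction equation gives
$$M\int\psi^2-\mathcal A=-\frac12\iint_{|x-y|\le1}\psi_0(x)\psi_0(y)\big(\chi(x/\ell)-\chi(y/\ell)\big)^2=O(1/\ell).$$
Let $\varrho=1+\frac12\sqrt\delta\,\mathbf 1_B$. For large $\ell$, the difference $\int\psi^2-\int\psi^2/\varrho$ is a positive constant. We can therefore fix $\ell$ and $M'>M$ with $\mathcal A>M'\int\psi^2/\varrho$.

Call a configuration good if the vector $((\psi/\varrho)(x_i))_i$ has Rayleigh quotient above $M'R^d$ for the negative of the adjacency matrix. By the law of large numbers, a Poisson process of intensity $R^d\varrho$ is good with probability tending to one. Its likelihood ratio with respect to intensity $R^d$ has second moment $\exp(R^d\int(\varrho-1)^2)=e^{\delta a/4}$. By Cauchy–Schwarz, a process of intensity $R^d$ is good with probability at least $\frac12e^{-\delta a/4}$ for large $a$.

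The torus contains a number of order $n/a$ of translates of the support of $\psi$ at mutual distances above $1$. For a Poisson process they are independent. With probability tending to one, at least $ne^{-\delta a/3}$ of them are good. Their test vectors have disjoint supports with no edges between them, so that many eigenvalues lie below $-M'R^d$.

Passing to exactly $n$ nodes changes this count by $O_{\mathbb P}(\sqrt n)$. Since $1\le k\le ne^{-\delta a}$, we have $ne^{-\delta a/3}\gg k+\sqrt n$. Hence $\mu_k^-\ge M'R^d$ with probability tending to one. ∎

## Appendix G. Proof of Theorem 3

We have $\kappa(m)=a\prod_i\sigma(m_i)$ with $\sigma(j)=\sin(2\pi rj)/(2\pi rj)$. Let $r'=(\lfloor R\rfloor+\frac12)/N\sim r$. The numbers (6) equal $a'\prod_i\sigma'(m_i)-1$, where $a'=(2r'N)^d\sim a$ and
$$\sigma'(j)=\frac{\sin(2\pi r'j)}{2r'N\sin(\pi j/N)},\qquad-N/2<j\le N/2.$$

Let $\varphi^\pm(u)=re^{-u}\#\{j:\pm\sigma(j)>e^{-u}\}$, and define it likewise for $\sigma'$. Both sequences are at most $\min(1,C/(r|j|))$ in modulus, so $\varphi^\pm$ is bounded and vanishes for $u\le0$. Since $r\to0$, counting period by period gives
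$$\varphi^\pm(u)\to\int_{\mathbb R}\mathbb P\{\sin\Theta>2\pi|x|\}\,dx=\pi^{-2}\qquad(n,u\to\infty).\tag{G1}$$
For $\sigma'$, this limit also requires $\log R-u\to\infty$, and we always have $\varphi^\pm(u)\le Re^{-u}$.

Let $d\ge2$. Put $\chi(u)=e^{-u}\mathbf 1_{u>0}$ and
$$\nu^\pm=r\sum_{j:\,\pm\sigma(j)>0}|\sigma(j)|\,\delta_{-\log|\sigma(j)|}.$$
Then $\varphi^\pm=\chi*\nu^\pm$, so $\nu^\pm$ gives bounded mass to unit intervals. The quantity
$$T(y)=r^de^{-y}\,\#\Big\{m:\pm\prod_i\sigma(m_i)>e^{-y}\Big\}$$
is the sum of $\chi*\nu^{\pm}*\dots*\nu^{\pm}(y)$ over the $2^{d-1}$ admissible sign patterns. In particular $T(y)\le C(1+y)^{d-1}$ for $y\ge0$.

Replace the $d$ measures, one at a time, by $\pi^{-2}$ times Lebesgue measure on $[0,\infty)$, or on $[0,\log R]$ in the case of $\sigma'$. After convolution with $\chi$, each difference is bounded, and it tends to zero far from the endpoints. The convolution of the other $d-1$ measures gives mass $O(y^{d-2})$ to unit intervals in $[0,y]$. Each replacement therefore costs $o(y^{d-1})$. With $c_d=2^{d-1}\pi^{-2d}/(d-1)!$, as $n,y\to\infty$,
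$$\frac{T(y)}{c_dy^{d-1}}=\begin{cases}1+o(1)&\text{for }\sigma,\\ \Pi(y/\log R)+o(1)&\text{for }\sigma'.\end{cases}\tag{G2}$$

By passing to subsequences, we may assume that $ka/n$ is bounded or tends to infinity. In the first case $\theta\ge1$, and $\kappa_k/a$ is bounded below by (G2). Lemma 1 then gives the limit one.

In the second case, define $y$ by $c_dr^{-d}e^yy^{d-1}=k$, and put $t=ae^{-y}$. Then $y\to\infty$, $y/\log R\to d(1-\theta)$ and $t=a^{\theta+o(1)}$. For each fixed $x>0$, (G2) gives
$$\mathcal N_0(xt)\sim k/x,\qquad\mathcal N'(xt)\sim\Pi(d(1-\theta))\,k/x.$$
Thus $\lambda_k\sim\Pi(d(1-\theta))\,t$.

For the RGG, fix a large $L$ and apply (C1) to the polynomial $g$ that keeps the frequencies with $|\kappa(m)|>t/L$. For large $n$, summing the bound $T(u)\le C(1+u)^{d-1}$ over unit intervals gives
$$K\le CLk,\qquad n^2\|f-g\|_2^2\le Ct^2k/L,\qquad|g(0)|\le Cy^d=o(t).$$
Also $K^2/n=o(k)$. Let $n\to\infty$, then $L\to\infty$, then $\tau\to0$. We get $\mathcal N(xt)/k\to1/x$ in probability. So $\mu_k/t\to1$, which proves (7).

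For $d=1$, the case of bounded $ka/n$ is the same, with (G1) in place of (G2). Otherwise put $t=2n/(\pi^2k)$, so that $1\ll t\ll a$. By (G1), both $\mathcal N_0(xt)$ and $\mathcal N'(xt)$ are asymptotic to $k/x$. Take $g=f_{Lk}$ with $L$ a large integer. Then $|g(0)|\le1$, and $n^2\|f-g\|_2^2\le Ct^2k/L$ by (A1). This bound compares $\mathcal N_g$ with $\mathcal N_0$, and (C1) again gives $\mu_k/t\to1$ in probability. ∎
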